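# Testing the number of patient subgroups without a model for subgroup membership

Claude

*Autonomous unpublished manuscript*

**Summary.** We test whether $m$ regression subgroups suffice in a generalized linear model when subgroup membership is unrestricted. The setting contains mixtures with constant weights, logistic mixtures, change planes and trees. We construct a test that is valid for every sample size and every design, and we determine the weakest heterogeneity that can be detected. With $n$ patients, $p$ covariates and $m\ge2$, the minimax separation over the least favorable design is
$$n^{-1/(4m)}+(p/n)^{1/(4m-2)},$$
up to a logarithmic factor in the second term. The first term is unavoidable even when the mixing weights are known to be constant. Dropping the membership model therefore costs nothing in rate until $p$ is nearly $n^{1/(2m)}$. For binomial outcomes, $2m$ trials per patient are necessary and sufficient for uniformly consistent testing. With one binary outcome per patient, no valid test has nontrivial power to establish a third subgroup. For bounded $p$, we also find the optimal rate for normal outcomes with unknown variance.

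## 1. Introduction

A biomarker can predict disease in one group of patients and carry no information in another. Before fitting separate predictive models, an investigator needs evidence on how many groups there are. The groups are latent, and membership is likely to depend on age, genotype, or the biomarkers themselves, in a way that is rarely known. A conclusion about the number of subgroups should not rest on a guess about that dependence.

Many methods construct subgroups, including regression trees (Loh, He and Man, 2015) and pairwise fusion (Ma and Huang, 2017). Information criteria can select their number consistently under a parametric membership model (Mendes, 2026). These methods do not provide a test of the number of subgroups at a prescribed level.

Confirmatory tests have been developed for particular membership mechanisms. Shen and He (2015) assume logistic membership, and Fan, Song and Lu (2017) assume a change plane. Both test one subgroup against two. For general $m$, the EM test of Li and Chen (2010) was extended to normal regression by Kasahara and Shimotsu (2015), and to generalized linear models (GLMs) by Gao, Shen, Ning, Feng and Hu (2021). Their theory is asymptotic at a fixed null distribution with constant weights. Split likelihood ratio tests are valid in finite samples (Wasserman, Ramdas and Balakrishnan, 2020) and consistent against fixed parametric mixtures (Nguyen, Fryer and McLachlan, 2022). Optimal detection rates are known for independent and identically distributed normal mixtures without covariates: see Laurent, Marteau and Maugis-Rabusseau (2016) for two components and Gassiat and Naulet (2026) for any number. The exponent $1/(4m)$ already appears in that setting.

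Our starting point is Section 4.2 of Gao et al. (2021). They report simulations in which their test keeps approximately its level although membership is a threshold function of the covariates, a case outside their theory. This raises two questions. Can the number of subgroups be tested under *every* membership mechanism, and how much power is lost by doing so? The difficulty is that each patient brings an unknown label, and no label can be estimated consistently.

We answer both questions. An explicit test is valid in finite samples and is rate optimal for a bounded number of covariates. Our main result determines the worst-case detection boundary when the number of covariates grows, up to a logarithm, and identifies a transition near $p=n^{1/(2m)}$. The upper bound needs no condition on the design, the subgroup sizes, or the distances between subgroups.

Several ingredients are borrowed. The explicit test combines the moment approach of Lindsay (1989) and Dacunha-Castelle and Gassiat (1997) with the vanishing polynomials of Vidal, Ma and Sastry (2005). Lemma 2 extends moment comparisons of the kind in Heinrich and Kahn (2018) and Wu and Yang (2020) to random mixing distributions. Combining minimax duality with an information chain rule is familiar from sequential decision theory (Russo and Van Roy, 2016; Lattimore and Szepesvári, 2019). The lower bounds use moment matching and a second moment calculation of the type used for block models (Mossel, Neeman and Sly, 2015).

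## 2. Method

### 2.1 The framework

Patient $i=1,\dots,n$ has covariates $x_i\in\mathbb R^p$ with subgroup-specific effects and $z_i\in\mathbb R^q$ with a common effect. The first entry of $x_i$ is $1$, and the design is otherwise arbitrary and fixed. The outcomes $Y_i$ are independent with densities $f(y;\mu_i)$. The means $\mu_i$ lie in a compact interval $M$, and $\eta_i=\lambda(\mu_i)$ for a link function $\lambda$.

For $\vartheta=(\theta_1,\dots,\theta_m,\gamma)\in\mathbb R^d$, where $d=mp+q$, write
$$\ell_{ih}(\vartheta)=x_i^T\theta_h+z_i^T\gamma .$$
The hypothesis of at most $m$ subgroups is
$$H_m:\quad \eta_i=\ell_{ig_i}(\vartheta)\ \text{ for all } i,\ \text{ for some }\vartheta\text{ and some }g_1,\dots,g_n\in\{1,\dots,m\}.$$
Random covariates and labels are covered by conditioning on them. A test of level $\alpha$ for $H_m$ therefore has level $\alpha$ under each membership mechanism mentioned in Section 1.

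We measure heterogeneity beyond $m$ subgroups by the error of the best clusterwise fit to the true linear predictors:
$$\delta_m(\eta)^2=\inf_\vartheta\frac1n\sum_{i=1}^n\min_{h\le m}\{\eta_i-\ell_{ih}(\vartheta)\}^2 .$$
The minimax risk and the detection boundary of the design are
$$R(\varepsilon)=\inf_\phi\Big\{\sup_{H_m}E\phi+\sup_{\delta_m(\eta)\ge\varepsilon}E(1-\phi)\Big\},\qquad \varepsilon^*=\inf\{\varepsilon:R(\varepsilon)\le1/4\}.$$
Here $\phi$ ranges over all tests, and an empty supremum is zero. Alternatives may have any number of subgroups.

After an affine change of the outcome and a shift of the intercepts, we take $M=[-1/2,1/2]$ and $\lambda(0)=0$. The letters $c,C$ denote positive constants that may depend on $m$, $f$, $M$ and $\lambda$. They do not depend on $n$, $p$, $q$ or the design.

### 2.2 Polynomial test

In standard GLMs, powers of the mean have unbiased estimators: $E_\mu U_j(Y)=\mu^j$, with $U_0=1$. For a polynomial $r(t)=\sum_j r_jt^j$, put $U[r]=\sum_jr_jU_j$, so that $E_\mu U[r](Y)=r(\mu)$. For a real vector $v$, define
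$$\pi_v(t)=\prod_h(t-v_h),\qquad \operatorname{dist}(t,v)=\min_h|t-v_h| .$$

Let $\psi$ equal $\lambda^{-1}$ on $\lambda(M)$. Continue it with slope one until it reaches $\pm1$, and keep it constant thereafter. The candidate means of patient $i$ are
$$v_i(\vartheta)=\big(\psi\{\ell_{i1}(\vartheta)\},\dots,\psi\{\ell_{im}(\vartheta)\}\big)\in[-1,1]^m .$$
Call $\vartheta$ *admissible* if every patient has a candidate mean in $M$. Under $H_m$ the true $\vartheta$ is admissible.

The variable $U[\pi_{v_i}^2](Y_i)$ has mean zero if patient $i$ belongs to any one of the proposed subgroups, and positive mean otherwise. Thus the labels need not be estimated. Define
$$s_n(\vartheta)^2=\sum_{i=1}^n\ \max_{h:\,v_{ih}\in M}\operatorname{Var}_{v_{ih}}U[\pi_{v_i}^2](Y),\qquad
T_n=\inf_{\vartheta\text{ admissible}}\frac{\sum_{i=1}^nU[\pi_{v_i(\vartheta)}^2](Y_i)}{s_n(\vartheta)} .$$
The polynomial test rejects $H_m$ when $T_n>\{(1-\alpha)/\alpha\}^{1/2}$.

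## 3. Minimax theory

Conditions (C1)–(C3) and all proofs are in the Supplementary File below. The conditions hold for Poisson outcomes, for normal, gamma and negative binomial outcomes with known dispersion, and for binomial outcomes with at least $2m$ trials. Any smooth link with positive derivative is allowed.

**Theorem 1.** *Under (C1) and (C2), the polynomial test has level $\alpha$ for every $n$ and every design. Its type II error at $\eta$ is at most $C_\alpha(d/n)^{1/2}\delta_m(\eta)^{-2m}$.*

Suppose we test $H_1,H_2,\dots$ in turn and stop at the first hypothesis not rejected. The result is a $1-\alpha$ lower confidence bound for the number of subgroups, because overshooting requires rejection of the first true hypothesis.

Theorem 1 gives the rate $(d/n)^{1/(4m)}$, which deteriorates as soon as $d$ grows. Our main theorem shows that a better test exists.

**Theorem 2.** *Assume (C1), (C2) and $d\le n$, and put*
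$$\varepsilon_n=n^{-1/(4m)}+\Big\{\frac{d\log(en/d)}n\Big\}^{1/(4m-2)} .$$
*For every design and every $\varepsilon>0$, $R(\varepsilon)\le C(\varepsilon_n/\varepsilon)^2$. In particular, $\varepsilon^*\le C\varepsilon_n$.*

Both exponents are optimal.

**Theorem 3.** *Assume (C1) and (C3).*

*(i) For every design with $d\le cn$, we have $\varepsilon^*\ge c\,n^{-1/(4m)}$.*

*(ii) If $m\ge2$ and $p\le cn$, there is a design with $q=0$ and at most $p$ columns for which $\varepsilon^*\ge c\,(p/n)^{1/(4m-2)}$.*

*Both bounds hold when the alternative is restricted to $m+1$ subgroups.*

Hence $\varepsilon^*\asymp n^{-1/(4m)}$ for **every** design with $d\log n\le n^{1/(2m)}$ and $n$ large. The two distributions used to prove (i) are mixtures with constant weights, as in Gao et al. (2021). In this range, assuming that membership model therefore cannot improve the rate. Part (ii) shows that the range cannot be extended to $p\gg n^{1/(2m)}$.

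The next result shows that the restriction on binomial outcomes is necessary. Its first part rests on the classical nonidentifiability of binomial mixtures (Teicher, 1963).

**Theorem 4.** *Let the outcomes be binomial with $N$ trials and success probabilities in a compact subinterval of $(0,1)$, and assume (C1).*

*(i) If $N\ge2m$ and $d/n\to0$, then $\varepsilon^*\to0$. If $N<2m$ and $d\le cn$, then $\varepsilon^*\ge c$ for every design.*

*(ii) If $N=1$ and $m\ge2$, every level $\alpha$ test of $H_m$ has power at most $\alpha$ at every alternative.*

Finally, consider normal outcomes with unknown common variance. A homogeneous normal model is itself a normal mixture with a smaller error variance, so the number of subgroups under the alternative must now be bounded. In the next theorem, both suprema in $R$ also range over $\sigma$, and constants may depend on $k$ and $\sigma_\pm$.

**Theorem 5.** *Let $Y_i\sim N(\eta_i,\sigma^2)$ with $\eta_i\in M$ and unknown $\sigma\in[\sigma_-,\sigma_+]$, where $0<\sigma_-<\sigma_+$. Restrict the alternative to at most $k>m$ subgroups. For every design with $p+q\le cn$,*
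$$c\,n^{-1/(4k)}\le\varepsilon^*\le C\{(p+q)/n\}^{1/(4k)} .$$

For the working alternative $k=2m$ of the EM test and bounded $p+q$, an unknown variance thus slows the optimal rate from $n^{-1/(4m)}$ to $n^{-1/(8m)}$.

## 4. Discussion

For continuous and count outcomes, the number of subgroups can be tested at the optimal rate without modeling who belongs to which subgroup. A single binary outcome is different. Gao et al. (2021) find three subgroups in a prostate cancer study with one diagnosis per patient. Theorem 4 does not contradict that finding, but it shows that any such finding depends on an assumption about membership.

Some questions remain. Theorems 2 and 3 differ by the factor $\{\log(en/d)\}^{1/(4m-2)}$ in the second term. That term is attained by a specially constructed design, and particular designs may permit faster rates. The test in Theorem 2 comes from a minimax theorem, and we have no efficient algorithm for it. The polynomial test is explicit but requires a nonconvex minimization, and we have not studied it numerically.

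---

# Supplementary File

## S1. Assumptions

The densities $f(\cdot\,;\mu)$ are positive with respect to a common $\sigma$-finite measure, which we omit from integrals.

- **(C1)** The link $\lambda$ is increasing on $M$, and both $\lambda$ and $\lambda^{-1}$ are Lipschitz.
- **(C2)** For $j\le2m$ there is a function $U_j$ with $E_\mu U_j(Y)=\mu^j$ on $M$ and $\sup_{\mu\in M}E_\mu U_j(Y)^2<\infty$.
- **(C3)** On a neighborhood $M_0$ of zero, $f$ is $2m$ times continuously differentiable in $\mu$, and
$$\int\frac{\sup_{\mu\in M_0}|\partial_\mu^jf(y;\mu)|^2}{\inf_{\mu\in M_0}f(y;\mu)}<\infty,\qquad j=2m-1,\ 2m .$$

Condition (C2) is unaffected by affine rescaling. Write $(y)_j$ for the falling factorial and $a^{(j)}$ for the rising factorial. On the original scales, one can take:

| Outcome | $U_j(y)$ |
|---|---|
| Normal with variance $\sigma^2$ | $\sigma^j\mathrm{He}_j(y/\sigma)$, a Hermite polynomial |
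| Poisson | $(y)_j$ |
| Binomial with $N\ge j$ trials | $N^j(y)_j/(N)_j$ |
| Gamma with shape $a$ | $a^jy^j/a^{(j)}$ |
| Negative binomial with size $a$ | $a^j(y)_j/a^{(j)}$ |

Condition (C3) holds in a regular exponential family. Its integrand is bounded by a polynomial in $|y|$ times $e^{\epsilon|y|}f(y;0)$, and $\epsilon$ can be made arbitrarily small by shrinking $M_0$.

## S2. Proof of Theorems 1–5

For probability measures $G,F$ on $[-1,1]$, write
$$\|G-F\|=\max_{j\le2m}\Big|\int t^j\,d(G-F)\Big| .$$
For measures on $M$, let $f_G=\int f(\cdot\,;t)\,dG(t)$. The Hellinger distance is given by $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. We use three preliminary facts.

First, $\int t^jd(G-F)=\int U_j(f_G-f_F)$. The Cauchy–Schwarz inequality and (C2) give
$$\|G-F\|^2\le CH^2(f_G,f_F)\le C\,\mathrm{KL}(f_G,f_F).\tag{1}$$

Second, (C1) gives $|\mu_i-\psi(\ell)|\ge c\min(|\eta_i-\ell|,1)$ for every real $\ell$. For admissible $\vartheta$, $\min_h|\eta_i-\ell_{ih}|$ is at most the length of $\lambda(M)$. Hence
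$$\frac1n\sum_i\operatorname{dist}\{\mu_i,v_i(\vartheta)\}^2\ge c_0\,\delta_m(\eta)^2\quad\text{for all admissible }\vartheta.\tag{2}$$

Third, $A\ge d$ affine functions on $\mathbb R^d$ realize at most $(CA/d)^d$ sign patterns, zeros included (Matoušek, 2002, Section 6.2).

### S2.1 Proof of Theorem 1

**Lemma 1.** *Let $\xi_1,\dots,\xi_n$ be independent and centered, with variances at most $C$. Let $\chi_i$ be the value of a fixed bounded Lipschitz function at a fixed number of arguments. Each argument is either $\psi(x_i^T\theta+z_i^T\gamma)$, with its own free $(\theta,\gamma)$, or a free scalar in a bounded interval. Then, with the supremum over all free parameters,*
$$E\sup\Big|\sum_i\chi_i\xi_i\Big|\le C\{n(p+q)\}^{1/2}.$$

The function $U[\pi_v^2]$ has a mean that varies with $\mu$, so it is not almost surely constant, and $s_n>0$. Under $H_m$, $T_n$ is at most the ratio at the true $\vartheta$. That ratio has mean zero and variance at most one, whatever the labels are. Cantelli's inequality gives the level.

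For the power, let
$$W=\sup_\vartheta\Big|\sum_i\big\{U[\pi_{v_i}^2](Y_i)-\pi_{v_i}(\mu_i)^2\big\}\Big| .$$
Applying Lemma 1 to each coefficient, with $\xi_i=U_j(Y_i)-\mu_i^j$, gives $EW\le C(nd)^{1/2}$. Since $\pi_v(t)^2\ge\operatorname{dist}(t,v)^{2m}$, inequality (2) and Jensen's inequality give $\sum_i\pi_{v_i}(\mu_i)^2\ge cn\delta_m^{2m}$. Also $s_n\le Cn^{1/2}$. Failure to reject therefore implies
$$cn\delta_m^{2m}\le W+C_\alpha n^{1/2},$$
and Markov's inequality completes the proof. ∎

### S2.2 Proof of Theorem 2

We show that no mixture of null distributions can be close to a mixture of alternatives. If two such mixtures were close, they would make nearly the same predictions about a new patient. The following lemma turns that agreement into a good fit with $m$ subgroups. Its two exponents produce the two terms of $\varepsilon_n$.

**Lemma 2.** *Let $G$ be a probability measure on $[-1,1]$. Let $v\in[-1,1]^m$ be random, and let $F$ be a random probability measure supported on the coordinates of $v$. Put*
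$$a=\|G-EF\|,\qquad b=(E\|G-F\|^2)^{1/2}.$$
*Then*
$$E\int\operatorname{dist}(t,v)^2\,dG(t)\le C\{a^{1/m}+b^{2/(2m-1)}\}.$$

*Step 1: discretize the coefficients.* Let $\rho=d/n$. Take a grid in $\lambda(M)$ that contains both endpoints, has spacing at most $\rho$, and has at most $C/\rho$ points. Classify admissible $\vartheta$ by the signs of $\ell_{ih}(\vartheta)-y$, over all $i$, $h$ and grid points $y$. There are at most $e^K$ classes, where $K=Cd\log(en/d)$.

Choose a representative of each class $j$, and call its candidate means $v_i^j$. To each null vector $\eta$, assign the class $J$ of one parameter that generates it. Then
$$\operatorname{dist}(\mu_i,v_i^J)\le C\rho\quad\text{for all }i.\tag{3}$$
The variable $J$ does not record the labels. We note for later use that $K/n\le C\varepsilon_n^2$ and $\rho^{1/m}\le\varepsilon_n^2$.

*Step 2: reduce to two priors.* We may assume that the alternative is nonempty. The minimax theorem for dominated testing problems (Le Cam, 1986, Section 16.4) states that
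$$R(\varepsilon)=\sup_{P,Q}\int\min(dP,dQ),$$
where $P$ and $Q$ range over finite mixtures of null and alternative distributions, respectively. Fix two such mixtures, with their priors, and let $\omega=\int\min(dP,dQ)$. It suffices to show $\omega\le C(\varepsilon_n/\varepsilon)^2$.

Reveal the patients in an independent, uniformly random order. Let $W_s$ record the indices and outcomes of the first $s$ patients, and let $P_s,Q_s$ be its two laws. The measure $\Lambda_s=\min(P_s,Q_s)$ has total mass between $\omega$ and $1$.

For a history $w$ and an unrevealed patient $i$, define three posterior laws of $\mu_i$:

- $G_i$, under the alternative prior;
- $F_i$, under the null prior;
- $F_i^j$, under the null prior given also $J=j$.

Write $E_w$ for expectation over the null posterior of $J$, so that $E_wF_i^J=F_i$. Write $\operatorname{av}_i$ for the average over unrevealed patients, and set
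$$a_s(w)^2=\operatorname{av}_i\|G_i-F_i\|^2,\qquad b_s(w)^2=\operatorname{av}_iE_w\|F_i^J-F_i\|^2 .$$

*Step 3: find a time at which both quantities are small.* Given $w$, the next index is uniform among the unrevealed patients and independent of $\eta$. Its outcome has predictive density $f_{F_i}$ under $P$ and $f_{G_i}$ under $Q$. The affinities $A_s=\int(dP_s\,dQ_s)^{1/2}$ therefore satisfy
$$A_s-A_{s+1}=\frac12\int\operatorname{av}_iH^2(f_{F_i},f_{G_i})\,(dP_s\,dQ_s)^{1/2}\ge c\int a_s^2\,d\Lambda_s ,$$
by (1). Summing gives $\sum_{s<n}\int a_s^2\,d\Lambda_s\le C$.

Under the null prior, the chain rule for mutual information and (1) give
$$K\ge I(J;W_n)=\sum_{s<n}\int\operatorname{av}_iE_w\mathrm{KL}(f_{F_i^J},f_{F_i})\,dP_s\ge c\sum_{s<n}\int b_s^2\,d\Lambda_s .$$
Averaging $\int(a_s^2+b_s^2/K)\,d\Lambda_s$ over $0\le s\le n/2$, we find one such $s$ with
$$\int a_s^2\,d\Lambda_s\le C/n,\qquad\int b_s^2\,d\Lambda_s\le CK/n.\tag{4}$$

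*Step 4: the null posterior fits the alternative.* Define
$$D(w)=\operatorname{av}_iE_w\int\operatorname{dist}(t,v_i^J)^2\,dG_i(t).$$
Move each point in the support of $F_i^J$ to a nearest coordinate of $v_i^J$. By (3), this changes its moments by at most $C\rho$. Apply Lemma 2 to the resulting random measure and $G_i$. Its two inputs satisfy
$$a\le\|G_i-F_i\|+C\rho,\qquad b\le\|G_i-F_i\|+(E_w\|F_i^J-F_i\|^2)^{1/2}+C\rho .$$
These quantities are bounded, and $1/m\le2/(2m-1)\le2$. Jensen's inequality therefore yields
$$D\le C\{a_s^{1/m}+b_s^{2/(2m-1)}+\rho^{1/m}\}.$$
Integrating, and using Jensen's inequality again with (4), we obtain
$$\int D\,d\Lambda_s\le C\varepsilon_n^2.\tag{5}$$

*Step 5: no such fit exists.* Fix an alternative $\eta$ and a class $j$. The numbers $\operatorname{dist}(\mu_i,v_i^j)^2$ lie in $[0,4]$ and, by (2), have average at least $c_0\varepsilon^2$. The unrevealed patients form a simple random sample of size at least $n/2$. The multiplicative Chernoff bound holds for sampling without replacement (Hoeffding, 1963, Theorem 4). Thus their average is below $c_0\varepsilon^2/2$ with probability at most $e^{-cn\varepsilon^2}$.

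Let $\mathcal E$ be the event that this happens for some $j$. Under the alternative prior, $Q(\mathcal E)\le e^{K-cn\varepsilon^2}$. Since $G_i$ is the alternative posterior of $\mu_i$,
$$D(w)\ge\tfrac12c_0\varepsilon^2\{1-Q(\mathcal E\mid w)\}.$$
Integrate against $\Lambda_s$, use $\Lambda_s\le Q_s$, and compare with (5). This gives
$$\omega\le C(\varepsilon_n/\varepsilon)^2+e^{K-cn\varepsilon^2}.$$
If $\varepsilon\ge C'\varepsilon_n$ with $C'$ large, the last term is at most $e^{-cn\varepsilon^2/2}\le C/(n\varepsilon^2)\le C(\varepsilon_n/\varepsilon)^2$. For smaller $\varepsilon$ the claim follows from $\omega\le1$. ∎

### S2.3 Proof of Theorem 3

Let $P$ be a mixture of null laws. Let $Q$ be a mixture whose prior gives probability at least $0.9$ to $\{\delta_m\ge\varepsilon'\}$. Averaging the two errors of any test gives
$$R(\varepsilon')\ge0.9-\mathrm{TV}(P,Q).\tag{6}$$

Write $G^\varepsilon$ for the law of $\varepsilon t$ when $t\sim G$. Suppose $G,F$ on $[-1,1]$ have equal moments through order $j-1$, where $j\in\{2m-1,2m\}$. Taylor's theorem gives $|f_{G^\varepsilon}-f_{F^\varepsilon}|\le2\varepsilon^j\sup_{M_0}|\partial_\mu^jf|$ for small $\varepsilon$. By (C3),
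$$H^2(f_{G^\varepsilon},f_{F^\varepsilon})\le C\varepsilon^{2j}.\tag{7}$$

**Lemma 3.** *Assume (C1). Fix a finitely supported $G$ with at least $m+1$ atoms. Let $\mu_i$ be independent with law $G^\varepsilon$, supported in $M$. There is $c>0$, depending also on $G$, such that $d\le cn$ implies $\delta_m(\eta)\ge c\varepsilon$ with probability at least $0.9$.*

**Part (i).** Let $G$ be uniform on $m+1$ points of $[-1,1]$. Its Gauss quadrature rule $F$ has $m$ atoms in $[-1,1]$ and the same moments through order $2m-1$. Draw the means independently from $F^\varepsilon$ under the null and from $G^\varepsilon$ under the alternative. The subgroups differ only in their intercepts. By (7), $\mathrm{TV}(P,Q)\le Cn^{1/2}\varepsilon^{2m}$. Take $\varepsilon=cn^{-1/(4m)}$, and apply Lemma 3 and (6).

**Part (ii).** We build a design in which each block of patients carries one weakly observed bit. The bits can be fitted by $m$ subgroups only if they satisfy hidden parity constraints.

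Let $\nu=\lfloor(p-2)/65\rfloor$. If $\nu<1$, the claim follows from (i), so assume $\nu\ge1$. Put $\varepsilon=c(p/n)^{1/(4m-2)}$ with $c$ small.

*Two mixing distributions.* Fix $F_0$ with $m$ distinct atoms in $(-1,1)$ and positive weights. The map from its $2m-1$ parameters to its first $2m-1$ moments has a nonsingular Jacobian, by the confluent Vandermonde determinant. Hence there are $m$-atomic measures $F_1\ne F_0$, with atoms and weights arbitrarily close to those of $F_0$, that have the same first $2m-2$ moments. The two measures share no atom, because a nonzero signed measure on $2m-1$ points cannot annihilate all polynomials of degree at most $2m-2$.

Let $t_h^s$ be the atoms of $F_s$ in increasing order. Put $y_h^s=\lambda(\varepsilon t_h^s)$ and $\Delta=y_1^1-y_1^0$. By (C1), we can fix $F_1$ so close to $F_0$ that, for all small $\varepsilon$,
$$c\varepsilon\le|\Delta|\le C\varepsilon,\qquad|y_h^s-y_1^0|\ge2m|\Delta|\quad(h\ge2,\ s=0,1).\tag{8}$$
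Fix also $\beta>0$ with $\pm(m-1)\beta\in\lambda(M)$.

*The design.* Take a multigraph on the vertices $1,\dots,\nu$ with $32\nu$ edges, loops allowed, to be chosen below. Apart from the intercept, covariates lie in $\mathbb R^{65\nu+1}$. The basis vectors are $e_0$, one $e_a$ for each vertex $a$, and two vectors $e_j',e_j''$ for each edge $j$. A subgroup is an affine function on this space.

A *cell* is a set of patients with the same covariate point and the same value of $\eta$. Let $n_0=\lfloor n/\{64\nu(4m+2)\}\rfloor\asymp n/p$. An edge $j=(a,b)$ receives the following patients.

1. At each of $e_a,e_b,e_j'$, it has $m$ cells of size $n_0$, with values $0,\beta,\dots,(m-1)\beta$.
2. It has $m+1$ *equation cells* of size $n_0$ and value $y_1^0$, at the points
$$\xi_{jl}=e_j''-(\Delta/\beta)(e_a+e_b-2e_j')+l\,e_0,\qquad l=0,\dots,m.$$
3. It has $n_0$ *signal patients* at $e_j''$. Given a bit $s_j$, their means are independent draws from $F_{s_j}^\varepsilon$.

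This uses at most $n/2$ patients. Divide the others as evenly as possible among $2m$ *reference cells*. These have values $0,\beta,\dots,(m-1)\beta$ at the origin and $0,-\beta,\dots,-(m-1)\beta$ at $e_0$.

Every affine function $L$ satisfies
$$L(\xi_{jl})=L(e_j'')-\frac\Delta\beta\{L(e_a)+L(e_b)-2L(e_j')\}+l\{L(e_0)-L(0)\}.\tag{9}$$

*The priors.* Under the null, draw $u$ uniformly from $\{0,1\}^\nu$ and let $s_j=u_a+u_b-2u_au_b$. To verify $H_m$, set
$$L_h(0)=(h-1)\beta,\qquad L_h(e_0)=-(h-1)\beta,\qquad L_h(e_j'')=y_h^{s_j},$$
$$L_1(e_a)=\beta u_a,\qquad L_1(e_j')=\beta u_au_b .$$
At $e_a$ and $e_j'$, give the remaining values to $L_2,\dots,L_m$. These points are affinely independent, so such functions exist. By (9), $L_1$ fits every equation cell.

Under the alternative, the $s_j$ are independent fair bits. There are at most $m+1$ subgroups: the constant $y_1^0$ fits the equation cells, and $m$ affine functions fit all other cells.

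*The mixtures are close.* Only the signal patients have different laws under the two priors. Let $f_0,f_1$ be the joint densities of the signal outcomes of one edge given its bit, and let $\bar f=(f_0+f_1)/2$. By (7),
$$\kappa:=\int\frac{(f_0-f_1)^2}{4\bar f}\le H^2(f_0,f_1)\le Cn_0\varepsilon^{4m-2}.$$
Since $\int f_sf_{s'}/\bar f=1+(-1)^{s+s'}\kappa$,
$$1+\chi^2(P,Q)=E\prod_{j=(a,b)}(1+\kappa\sigma_a\sigma_b),$$
where $\sigma_1,\dots,\sigma_\nu$ are independent fair signs. Average over graphs whose edge endpoints are independent and uniform. With $\bar\sigma=\nu^{-1}\sum_a\sigma_a$, the result is
$$E(1+\kappa\bar\sigma^2)^{32\nu}\le E\exp(32\kappa\nu\bar\sigma^2)\le(1-64\kappa)^{-1/2},$$
because $\nu^{1/2}\bar\sigma$ is $1$-sub-Gaussian. Our choice of $\varepsilon$ makes $\kappa$ as small as required. Some graph therefore has $\mathrm{TV}(P,Q)\le0.1$, and we fix it.

*The alternative is separated.* With prior probability at least $0.9$, both of the following hold.

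- (a) The vector $s$ differs in at least $8\nu$ coordinates from every vector of the form $(u_a+u_b\bmod2)_{j=(a,b)}$.
- (b) For all but $4\nu$ edges, each of the $m$ signal values is taken by at least $cn_0$ patients.

By Hoeffding's inequality, (a) fails with probability at most $2^\nu e^{-4\nu}<0.05$. A given edge violates the size condition in (b) with probability at most $me^{-cn_0}$. This is below $1/160$ when $p/n$ is small, so (b) fails with probability at most $0.05$ by Markov's inequality.

Assume (a) and (b), and take any affine $L_1,\dots,L_m$. Call a cell *matched* if some $L_h$ is within $\zeta\varepsilon$ of its value, where $\zeta$ is a small constant. If $m$ cells with distinct values at one point are all matched, the matching is one to one, since those values are more than $2\zeta\varepsilon$ apart.

An unmatched reference cell contributes squared error at least $cn\varepsilon^2$. Suppose instead that all reference cells are matched, and number the functions so that $|L_1(0)|\le\zeta\varepsilon$. Then
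$$L_h(e_0)-L_h(0)\le-\beta+2\zeta\varepsilon\qquad(h\ge2).\tag{10}$$

Consider an edge that satisfies the size condition in (b) and has all its cells matched. Two of its $m+1$ equation cells are matched by the same $L_h$, so $|L_h(e_0)-L_h(0)|\le2\zeta\varepsilon$. By (10), $h=1$. Next, $L_1(e_a),L_1(e_b),L_1(e_j')$ are within $\zeta\varepsilon$ of $\beta u_a,\beta u_b,\beta w_j$ for some integers in $[0,m-1]$. Here $u_a$ is the integer nearest to $L_1(e_a)/\beta$, so it does not depend on the edge. Identity (9) gives
$$\big|L_1(e_j'')-y_1^0-\Delta(u_a+u_b-2w_j)\big|\le C\zeta\varepsilon .$$
Moreover, $L_1(e_j'')$ is within $\zeta\varepsilon$ of some $y_h^{s_j}$. Since $|u_a+u_b-2w_j|\le2m-2$, (8) forces $h=1$ and $s_j=u_a+u_b-2w_j$ when $\zeta$ is small. In particular, $s_j\equiv u_a+u_b\pmod2$.

By (a) and (b), at least $4\nu$ edges therefore contain an unmatched cell of size at least $cn_0$. The total squared error is at least $c\nu n_0\zeta^2\varepsilon^2\ge c'n\varepsilon^2$. Hence $\delta_m\ge c\varepsilon$, and (6) completes the proof. ∎

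### S2.4 Proof of Theorem 4

For $N\ge2m$, apply Theorem 2. For $N<2m$, use $G$ and $F$ from the proof of Theorem 3(i), with $\varepsilon=1/2$. Binomial probabilities are polynomials in $\mu$ of degree at most $N$, so $P=Q$. Lemma 3 and (6) give $\varepsilon^*\ge c$.

For (ii), every Bernoulli law with mean in $M$ is a mixture of the two laws at the endpoints of $M$. Taking products, every alternative is a mixture of laws with at most two constant subgroups. Its rejection probability is an average of null rejection probabilities, and so is at most $\alpha$. ∎

### S2.5 Proof of Theorem 5

For $u\in[-1,1]^k$ and $v\in[-1,1]^m$, define
$$S_{u,v}(t)=\prod_{l=1}^k\{(t-u_l)^2+\operatorname{dist}(u_l,v)^2\}.$$
The triangle inequality gives
$$S_{u,v}(t)\ge2^{-k}\operatorname{dist}(t,v)^{2k},\qquad S_{u,v}(v_h)\le2^k\pi_u(v_h)^2.\tag{11}$$
These two inequalities hold for every $k\ge1$.

*Upper bound.* Let $U_\sigma[r]$ be the polynomial unbiased for $r(\mu)$ under $N(\mu,\sigma^2)$. Under $N(\mu,\sigma^2+\tau^2)$ its mean is $Er(\mu+\tau Z)$, where $Z$ is standard normal. For a product of at most $k$ factors,
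$$E\prod_l(a_l+\tau Z)^2\ge c\prod_l(a_l^2+\tau^2).\tag{12}$$
To see this, normalize each nonzero linear factor to have a unit coefficient vector. The expectation is then a positive continuous function on a compact set.

Take an admissible $\vartheta$ with $m$ subgroups and an admissible $\vartheta'$ with $k$ subgroups. Write $v=v_i(\vartheta)$ and $u=v_i(\vartheta')$. For a large constant $A$, set
$$V_i=\begin{cases}U_\sigma[\pi_v^2](Y_i),&\sigma\le\sigma',\\ U_{\sigma'}[S_{u,v}-A\pi_u^2](Y_i),&\sigma>\sigma'.\end{cases}$$
Let $\tau^2=|\sigma^2-\sigma'^2|$.

If $(\vartheta,\sigma)$ is true, then $EV_i\le0$. In the first case the mean is zero. In the second, $\operatorname{dist}(u_l,v)\le|\mu_i-u_l|$, so (12) gives
$$ES_{u,v}(\mu_i+\tau Z)\le C\prod_l\{(\mu_i-u_l)^2+\tau^2\}\le A\,E\pi_u(\mu_i+\tau Z)^2 .$$

If $(\vartheta',\sigma')$ is true, then $EV_i\ge c\operatorname{dist}(\mu_i,v)^{2k}$. In the first case this follows from (12), since the distance is bounded and $m<k$. In the second it follows from (11) and $\pi_u(\mu_i)=0$.

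Define
$$T=\sup_{\vartheta',\sigma'}\inf_{\vartheta,\sigma}\sum_iV_i,\qquad W=\sup\Big|\sum_i(V_i-EV_i)\Big| ,$$
where the last supremum is over all four parameters. In each case $V_i$ is a polynomial in $Y_i$ with coefficients bounded and Lipschitz in $(u,v,\sigma,\sigma')$. Lemma 1 gives $EW\le C\{n(p+q)\}^{1/2}$. Under the null, $T\le W$. Under the alternative, (2) and Jensen's inequality give $T\ge cn\delta_m^{2k}-W$. Reject when $T>C'\{n(p+q)\}^{1/2}$ with $C'$ large. Markov's inequality proves the upper bound.

*Lower bound.* Under the null, let the outcomes be independent $N(0,\sigma_-^2+\varepsilon^2)$. Under the alternative, take $\sigma=\sigma_-$ and draw the means from $G^\varepsilon$, where $G$ is the $k$-point Gauss rule for $Z$. Its moments agree with those of $Z$ through order $2k-1$.

The null density is at least a constant times the $N(0,\sigma_-^2)$ density. Expanding in Hermite polynomials for the latter gives, for one observation and small $\varepsilon$,
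$$H^2\le C\sum_{j\ge2k}\frac{(\varepsilon/\sigma_-)^{2j}}{j!}\Big(\int t^jdG-EZ^j\Big)^2\le C\varepsilon^{4k}.$$
Here we used $(EZ^j)^2\le j!$ and the bounded support of $G$. Take $\varepsilon=cn^{-1/(4k)}$, and apply Lemma 3 and (6). ∎

## S3. Proof of Lemmas 1–3

### S3.1 Proof of Lemma 1

The functions $i\mapsto\psi(x_i^T\theta+z_i^T\gamma)$ are a bounded monotone transform of a linear space of dimension at most $p+q$. They form a VC-subgraph class with $L^2$ covering numbers at most $(C/\epsilon)^{C(p+q)}$ under every probability measure (van der Vaart and Wellner, 1996, Lemmas 2.6.15 and 2.6.18 and Theorem 2.6.7). By the Lipschitz assumption, a bound of the same form holds for the functions $i\mapsto\chi_i$.

Symmetrize, condition on the $\xi_i$, and use the probability measure with weights proportional to $\xi_i^2$. Dudley's entropy integral bounds the conditional expected supremum by $C\{(p+q)\sum_i\xi_i^2\}^{1/2}$. Taking expectations finishes the proof. ∎

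### S3.2 Proof of Lemma 2

If $b=0$, then $G=F$ almost surely and there is nothing to prove. Otherwise, put $B=\|G-F\|$ and $\tau=b^{1/(2m-1)}\le2$. Let $|r|$ denote the sum of the absolute coefficients of a polynomial $r$. This norm is submultiplicative, and $|\int r\,d(G-F)|\le|r|B$ when $\deg r\le2m$. Define
$$\Gamma=\min_{u\in[-1,1]^{m-1}}\int\pi_u^2\,dG,$$
with $\Gamma=1$ if $m=1$.

*Case 1: $\Gamma<\tau^{2m-2}$.* Then $m\ge2$. Let $u$ attain the minimum, and apply (11) with $k=m-1$. Since $F$ is supported on the coordinates of $v$,
$$c\int\operatorname{dist}(t,v)^{2m-2}dG\le\int S_{u,v}\,dF+CB\le C\int\pi_u^2\,dF+CB\le C(\Gamma+B).$$
The right side has expectation at most $C\tau^{2m-2}$. Jensen's inequality gives $E\int\operatorname{dist}(t,v)^2dG\le C\tau^2$.

*Case 2: $\Gamma\ge\tau^{2m-2}$.* We first show that every real polynomial $r$ of degree at most $m-1$ satisfies
$$\int r^2\,dG\ge c\,\Gamma|r|^2.\tag{13}$$
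Factor $r(t)=r_*\prod_l(t-w_l)$ over $\mathbb C$, and let $u_l$ be the point of $[-1,1]$ nearest to $w_l$. For $t\in[-1,1]$,
$$|t-w_l|\ge(1+|w_l|)\,|t-u_l|/6 .$$
If $|w_l|\le2$, this follows from $|t-w_l|\ge|t-u_l|$. Otherwise it follows from $|t-w_l|\ge(1+|w_l|)/3$ and $|t-u_l|\le2$. Also $|r|\le|r_*|\prod_l(1+|w_l|)$. Pad $u$ with zeros to length $m-1$. Then $|r(t)|\ge6^{1-m}|r|\,|\pi_u(t)|$ on $[-1,1]$, which proves (13).

Since $\Gamma>0$, $G$ has at least $m$ support points. Let $\pi^*$ be the monic polynomial of degree $m$ that is orthogonal in $L^2(G)$ to all polynomials of lower degree. It is nonrandom. Its zeros lie in $[-1,1]$, so $|\pi^*|\le2^m$.

The difference $r=\pi_v-\pi^*$ has degree at most $m-1$. By orthogonality, and because $\pi_v$ vanishes on the support of $F$,
$$\int r^2\,dG=\int r\pi_v\,dG=\int r\pi_v\,d(G-F)\le C|r|B .$$
Together with (13), this gives $|r|\le CB/\Gamma$. Now write
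$$\int\pi_v^2\,dG=\int(\pi^*)^2\,d(G-F)+\int r(\pi_v+\pi^*)\,d(G-F).$$
The first term is affine in $F$ with a nonrandom integrand, so its expectation is at most $Ca$. The second is at most $C|r|B\le CB^2/\Gamma$, so its expectation is at most $Cb^2/\Gamma\le C\tau^{2m}$. Therefore
$$E\int\operatorname{dist}(t,v)^{2m}\,dG\le E\int\pi_v^2\,dG\le C(a+\tau^{2m}),$$
and Jensen's inequality completes the proof. ∎

### S3.3 Proof of Lemma 3

Select $m+1$ atoms of $G$, each of mass at least $w>0$. By (C1), the corresponding values of $\eta$ are at least $3c_1\varepsilon$ apart for some $c_1>0$. For each $\vartheta$ and $i$, let $A_i(\vartheta)$ be the set of those values that are farther than $c_1\varepsilon$ from every $\ell_{ih}(\vartheta)$. Each $\ell_{ih}$ is close to at most one value, so $A_i(\vartheta)$ is nonempty.

By the sign pattern bound, there are at most $(Cn/d)^d$ possible sequences $(A_1,\dots,A_n)$. For a fixed sequence, Hoeffding's inequality shows that at least $wn/2$ patients have $\eta_i\in A_i$, except with probability $e^{-w^2n/2}$. If $1\le d\le cn$ with $c$ small, then
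$$(Cn/d)^de^{-w^2n/2}\le0.1 .$$
Outside the union of these exceptional events, every $\vartheta$ has average squared error at least $wc_1^2\varepsilon^2/2$. ∎
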